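# Closed-Loop Identifiability of Reset Control Systems from Two-Tone Pseudo-Sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the closed-loop frequency response of a reset control system determines the system. For single tones it does not. Starting from any internally stable linear loop with a strictly proper plant and non-zero static complementary sensitivity, we construct quadratically stable reset loops with the same steady-state response to every sinusoid, but with arbitrarily large errors for one fixed two-tone reference. The pseudo-sensitivity is then extended to two tones. This scalar peak error, known exactly at high frequencies, is shown to determine the response from rest to every reference. The result holds for zero-crossing loops with stable base linear dynamics and a reset matrix whose eigenvalues equal one or lie in the open unit disc. It requires no genericity and no bound on the order of the linear parts. With at most $\nu$ reset states, the dominant tone can be fixed at harmonic $2\nu+1$. For this family of tests the harmonic number must grow linearly with $\nu$.

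## I. Introduction

Industrial motion controllers are mostly designed and accepted on the basis of frequency responses. For linear loops nothing is lost in this way, since the frequency response determines the response to every input. Reset controllers, which originate with the Clegg integrator [2], are used to relax the limitations of linear control [3], and much effort has gone into giving them a comparable description.

The Describing Function of a reset element was computed in [4], and Higher-Order Sinusoidal Input Describing Functions (HOSIDFs) [5] were applied to reset control in [6]. Dastjerdi, Astolfi, Saikumar, Karbasizadeh, Valério and HosseinNia [1] obtained closed-loop HOSIDFs and condensed them into *pseudo-sensitivities*, which record the peak steady-state response to a sinusoid. They note that these are only approximate for inputs with several harmonics. Further representations of the response are given in [7]–[9]. All these works compute the response of a known system. To our knowledge, the converse question of what the response determines has not been studied for reset loops.

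The closest result is due to Sontag, Wang and Megretski [10]. For generic bilinear systems, they show that the transient responses to steps do not determine the input-output behaviour, whereas those to pulses of all widths do. In a reset loop, however, the switching instants cannot be chosen: they are generated through feedback by the unknown system. Moreover, a pseudo-sensitivity retains only a peak of the steady state.

In this paper it is first shown that single-tone data give no bound on the error for two tones (Theorem 1). Then, under the assumptions stated in the abstract, the peak error for two tones is shown to be a complete invariant (Theorem 2). It even determines the filter in front of the reset element up to a gain, unless the resets have no effect on the output. The proof continues the zeros of the test signal to complex amplitudes, where they can be moved independently of one another. For the classical monodromy of trinomials and the winding of their roots, which underlie this step, see [11]. The version needed here is proved in full.

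Section II fixes the setting. Sections III and IV treat one and two tones, respectively. Section V contains an example, and Section VI concludes the paper. Two technical lemmas are proved in the appendices.

## II. Preliminaries

We use the single-input single-output architecture of [1],

$$e=r-y,\qquad e_R=C_1(s)e,\qquad u=C_2(s)u_R,\qquad y=G(s)(u+d),$$

where $C_1\ne0$ and $C_2$ are proper and $G$ is strictly proper. The reset element is

$$\dot x_r=A_rx_r+B_re_R\ \ (e_R\neq0),\qquad x_r^+=A_\rho x_r\ \ (e_R=0),\qquad u_R=C_rx_r+D_re_R .$$

For $d=0$ the loop, denoted by $\Sigma$, has the form

$$\dot x=Ax+Br\ \ (e_R\ne0),\qquad x^+=Rx\ \ (e_R=0),\qquad y=Cx, \tag{1}$$

with $R=\operatorname{diag}(A_\rho,I)$ and $CR=C$. The *number of reset states* is $\nu=\operatorname{rank}(R-I)$. Solutions are left-continuous and defined for all $t\ge0$, and their reset instants have no finite accumulation point. The sensitivity and complementary sensitivity of the base linear loop ($R=I$) are $S$ and $T$. Tildes refer to a second loop $\tilde\Sigma$, and $j=\sqrt{-1}$.

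**Assumption 1.** The matrix $A$ is Hurwitz, and every eigenvalue of $A_\rho$ equals one or has modulus less than one.

This is weaker than the $H_\beta$ condition used in [1].

**Definition 1.** The *Markov parameters* of $\Sigma$ are the numbers $Cw(A,R)B$, where $w$ ranges over all words in two letters. The loop is *input-output linear* if they are unchanged when $R$ is replaced by $I$. Two loops are *equivalent* if their Markov parameters agree and either $\tilde C_1/C_1$ is constant or both loops are input-output linear.

**Remark 1.** Equivalent loops have the same responses from rest to every reference. Indeed, for prescribed reset instants the output is obtained by integrating $r$ against kernels $Ce^{A\tau_0}Re^{A\tau_1}\cdots Re^{A\tau_i}B$, which are determined by the Markov parameters. Proportional filters $C_1,\tilde C_1$ then generate the same instants, and in the linear case the instants are irrelevant.

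## III. Single-Tone Responses

Let a proper controller $K$ internally stabilize $G$. For $\epsilon,\delta>0$ define $\Sigma_\delta$ by

$$C_1=W,\qquad C_2=K/W,\qquad W(s)=\frac{s+\delta}{s+1},$$

and by the six-state reset element

$$\begin{aligned}\dot x_r&=-\operatorname{diag}(1,1,2,2,1,1)\,x_r+(1,0,0,0,0,0)^Te_R,\\ x_r^+&=\tfrac12(0,\,x_1,\,x_1,\,x_2,\,x_3,\,x_4-x_5)^T,\\ u_R&=e_R+\epsilon v,\qquad v=8x_6 .\end{aligned}$$

Placing a filter and its inverse around a reset element is an idea used in [12]. The element itself compares consecutive reset intervals. Let $t_i$ be the reset instants, $\ell_i=t_i-t_{i-1}$, and

$$\chi_i=x_1(t_i)=\int_{t_{i-1}}^{t_i}e^{-(t_i-t)}e_R(t)\,dt.$$

Following $\chi_{i-2}$ through three resets gives

$$v(t)=e^{-(t-t_i)}\,e^{-\ell_i-\ell_{i-1}}\big(e^{-\ell_i}-e^{-\ell_{i-1}}\big)\chi_{i-2},\qquad t\in(t_i,t_{i+1}]. \tag{2}$$

**Theorem 1.** Suppose $T(0)\ne0$. There exist $\epsilon,c>0$ and a sum $r^*$ of two sinusoids such that the following hold for all sufficiently small $\delta>0$.

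1. $\Sigma_\delta$ satisfies Assumption 1 and is quadratically stable: $A^TP+PA<0$ and $R^TPR\le P$ for some $P>0$.
2. If $r$ and $d$ are sinusoids of any common frequency $\omega>0$, then on every solution $e$, $y$ and $u$ converge to their steady states in the linear loop $(G,K)$.
3. If $r=r^*$ and $d=0$, then solutions exist, and each satisfies $\limsup_{t\to\infty}|e(t)|\ge c/\delta$.

In particular, all closed-loop HOSIDFs and pseudo-sensitivities of $\Sigma_\delta$ are those of the linear loop.

*Proof.* Up to smooth, exponentially decaying terms,

$$e_R=WS(r-Gd)-\epsilon Tv,\qquad e=S(r-Gd)-\epsilon TW^{-1}v. \tag{3}$$

Let $\gamma$ be the larger of the peak-to-peak gains of $\epsilon T$ and $\epsilon sT$. It does not depend on $\delta$. Choose $\epsilon$ so that $\gamma<1/16$.

*Claim 1.* The linear part, with state $\zeta$, input $v$ and output $e_R$, is internally stable. By the strict bounded real lemma there are $P_0>0$ and $c_0>0$ such that, for $r=d=0$,

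$$\tfrac{d}{dt}\zeta^TP_0\zeta\le-c_0|\zeta|^2-e_R^2+v^2/256 .$$

Moreover, $\frac d{dt}|x_r|^2\le-|x_r|^2+e_R^2$, $v^2/256\le|x_r|^2/4$, and $|x_r^+|^2\le|x_r|^2/2$. Hence $P=\operatorname{diag}(I,P_0)$ has the required properties. In particular, bounded inputs give bounded solutions.

*Claim 2.* Let $\alpha\ge0$ be the amplitude of the sinusoid $WS(r-Gd)$ and let $U=\limsup|v|$. It suffices to show $U=0$, which is clear if there are finitely many resets.

Otherwise, $|\chi_i|$ is bounded by the supremum of $|e_R|$ on $[t_{i-1},t_i]$. Since $e_R(t_i)=0$, it is also bounded by that of $|\dot e_R|$. Thus (2) and (3) give

$$U\le\limsup|\chi_i|\le\alpha\min(1,\omega)+\gamma U .$$

This settles the case $\alpha=0$. For $\alpha>0$ it allows us to choose $\eta$ with $\gamma U<\eta<\alpha\min(1,\omega)/2$.

Eventually $e_R$ and $\dot e_R$ are within $\eta$ of the sinusoid and its derivative. Then $e_R$ has exactly one zero near each zero of the sinusoid, at distance at most $\pi\eta/(3\alpha\omega)$, and no other zeros. Therefore $\ell_i\ge2\pi/(3\omega)$ and

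$$e^{-\ell_i-\ell_{i-1}}\big|e^{-\ell_i}-e^{-\ell_{i-1}}\big|\le e^{-2\pi/\omega}\,\frac{4\pi\eta}{3\alpha\omega}\le\frac{\eta}{4\alpha}.$$

Since $\limsup|\chi_i|\le2\alpha$, it follows that $U\le\eta/2$. Letting $\eta\downarrow\gamma U$ yields $U=0$.

*Claim 3.* Choose $\omega_0>0$ with $S(j\omega_0)S(2j\omega_0)\neq0$. Let $r^*$ be the two-tone signal which $sS/(s+1)$ maps to

$$\sigma^*(t)=\cos\omega_0t+\tfrac14\cos2\omega_0t .$$

This signal has two simple zeros per period, at $\cos\omega_0t=\sqrt{3/2}-1>0$, so its positive lobes are shorter than its negative lobes. For $e_R=\sigma^*$, the last two factors in (2) therefore always have the same sign, and $v$ has a positive lower bound.

For small $\delta$, (2) and (3) give $U\le2$. Hence $e_R$ is eventually within $3\gamma+O(\delta)$ of $\sigma^*$, together with its derivative. After decreasing $\epsilon$, it follows that eventually $v\ge c_1$, with $c_1>0$ independent of $\delta$. If the loop starts from $x_r=0$ and the linear steady state, the same closeness holds from $t=0$. The reset instants then stay separated, so a solution exists.

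Finally, $TW^{-1}$ is stable with static gain $T(0)/\delta$. Averaging (3) gives

$$\frac1t\int_0^te=-\frac{\epsilon T(0)}{\delta}\,\frac1t\int_0^tv+o(1),$$

and the claim holds with $c=\epsilon|T(0)|c_1$. ∎

## IV. Two-Tone Responses

Throughout this section Assumption 1 holds and $d=0$. Fix an odd integer $m\ge1$. An integer $n>m$ is *admissible* if it is odd and coprime to $m$. The test references are

$$r(t)=\cos(m\omega t)+a\cos(n\omega t+\varphi),\qquad(a,\varphi)\in\mathcal U_n=(0,a_n)\times\Big(\frac{\pi}{4m},\frac{\pi}{2m}\Big), \tag{4}$$

where $a_n>0$ is sufficiently small for the loops under consideration.

### A. The Periodic Response at High Frequencies

Put $\theta=\omega t$ and $h=1/\omega$. All estimates are for $h\to0$ with $n,a,\varphi$ fixed, and $h^\infty=0$. A function is *antiperiodic* if $f(\theta+\pi)=-f(\theta)$. Its antiperiodic primitive is $Jf(\theta)=\frac12\int_{\theta-\pi}^\theta f$. For $k\in\mathbb Z$ let

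$$r_k(\theta)=m^{-k}\cos(m\theta-k\pi/2)+a\,n^{-k}\cos(n\theta+\varphi-k\pi/2),$$

so that $r_0$ is the reference and $Jr_k=r_{k+1}$. Expand $C_1$ at infinity as a non-zero constant times

$$s^{-\mu}\sum_{k\ge0}f_ks^{-k},\qquad f_0=1 .$$

The local maxima of $r_0$ have the values $1+a\cos(2\pi in/m+\varphi)+O(a^2)$, $i=0,\dots,m-1$. Hence $r_0$ has a unique maximum modulo $2\pi$, at

$$\theta_0=-an\,m^{-2}\sin\varphi+O(a^2).$$

The function $r_\mu$ has exactly $m$ zeros modulo $\pi$, all simple, and $\theta_0$ is not one of them. This is clear for even $\mu$. For odd $\mu$ it follows from

$$m^\mu r_\mu(\theta_0)=\pm a\sin\varphi\,\big[(m/n)^\mu-n/m\big]+O(a^2).$$

Let $\theta^\circ=(\theta_1,\dots,\theta_m)$ list the zeros in $(\theta_0-\pi,\theta_0)$ in decreasing order.

Suppose first that resets are *prescribed* at $\vartheta_i+\pi\mathbb Z$, with $\vartheta$ near $\theta^\circ$. Set

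$$\tau_0=\theta-\vartheta_1,\qquad\tau_i=\vartheta_i-\vartheta_{i+1}\quad(1\le i\le m),\qquad\vartheta_{m+1}=\vartheta_1-\pi.$$

With $M_i=Re^{A\tau_i}$, define

$$Q_i(\tau)=Ce^{A\tau_0}(I+M_1\cdots M_m)^{-1}M_1\cdots M_{i-1}(R-I).$$

Since $I+R^m$ is invertible, $Q_i$ is holomorphic near $0\in\mathbb C^{m+1}$.

As in [7]–[9], we split off the base linear response, which here is $x_f=\sum_{k\ge1}h^kA^{k-1}B\,r_k$. The remainder $z=x-x_f$ satisfies $z'=hAz$ and $z^+=Rz+(R-I)x_f$. Imposing $z(\vartheta_{m+1}^+)=-z(\vartheta_1^+)$ gives a unique antiperiodic solution, with output

$$Y_h(\theta,\vartheta)=Cx_f(\theta)+\sum_{i=1}^mQ_i(h\tau)\,x_f(\vartheta_i),\qquad\vartheta_1\le\theta\le\vartheta_m+\pi. \tag{5}$$

The other intervals are covered by relabelling the reset instants.

Let $P_{ik}^q$ be the homogeneous part of degree $q-k$ of $Q_i(\tau)A^{k-1}B$. We restrict it to $\tau_1+\dots+\tau_m=\pi$ and write it as a polynomial in the variables $\xi_l=\theta-\vartheta_l$, $l=1,\dots,m$. These polynomials do not depend on $n,a,\varphi$. They vanish for $k\le\mu$, because the base transfer function from $r$ to $x_r$ is $O(s^{-\mu-1})$. With $c_q=CA^{q-1}B$, (5) becomes

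$$Y_h=\sum_{q\ge1}h^q\big[c_qr_q(\theta)+N_q(\theta,\vartheta)\big],\qquad N_q=\sum_{i=1}^m\sum_{\mu<k\le q}P^q_{ik}(\xi)\,r_k(\vartheta_i). \tag{6}$$

Write $P^q$ for the family $(P^q_{ik})_{i,k}$, and let $p\le\infty$ be the least $q$ with $P^q\ne0$.

The series (6) is holomorphic in $(h,\theta,\vartheta)$, and $Y_h$ is continuous across resets because $CR=C$. Hence $Y_h(\cdot,\vartheta)$ has supremum norm and Lipschitz constant $O(h)$, and

$$\|Y_h(\cdot,\vartheta)-Y_h(\cdot,\vartheta')\|_\infty=O\big(h^p|\vartheta-\vartheta'|\big). \tag{7}$$

From $CM_1=Ce^{A\tau_1}$ and $C(R-I)=0$ one also obtains, with $Q_0:=-Q_m$,

$$Q_i(0,\tau_1,\dots,\tau_m)=Q_{i-1}(\tau_1,\tau_2,\dots,\tau_m,\tau_1),\qquad 1\le i\le m. \tag{8}$$

**Lemma 1.** For large $\omega$, the loop (1) with reference (4) has exactly one antiperiodic solution whose $m$ reset instants per half period form a vector $\vartheta$ near $\theta^\circ$. It satisfies $\vartheta=\theta^\circ+O(h)$. The same holds for $a=0$.

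*Proof.* Along (5), $e_R$ is a non-zero multiple of

$$\sigma_\vartheta=\sum_{k\ge0}f_kh^kJ^{\mu+k}\big(r_0-Y_h(\cdot,\vartheta)\big). \tag{9}$$

The difference $\sigma_\vartheta-r_\mu$ has supremum norm and Lipschitz constant $O(h)$. Therefore $\sigma_\vartheta$ has exactly $m$ zeros modulo $\pi$, which form a vector $Z(\vartheta)=\theta^\circ+O(h)$. Near these zeros its difference quotients are bounded away from zero. By (7),

$$|Z(\vartheta)-Z(\vartheta')|=O\big(\|\sigma_\vartheta-\sigma_{\vartheta'}\|_\infty\big)=O\big(h|\vartheta-\vartheta'|\big).$$

Thus $Z$ is a contraction of a small closed box around $\theta^\circ$, and its fixed point gives the solution. ∎

**Definition 2.** The *two-tone pseudo-sensitivity* $S^{(2)}_\infty(\omega;n,a,\varphi)$ is the maximum of $e$ along the solution of Lemma 1.

**Remark 2.** Whenever all solutions converge to one steady state, it is the solution of Lemma 1. For $a=0$, Definition 2 then gives the quantity $|S_\infty(jm\omega)|$ of [1]. No convergence result is used below.

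### B. Comparison of Two Loops

Let $\Sigma$ and $\tilde\Sigma$ be inequivalent, with $\nu+\tilde\nu\le m$. We define an order $D$ and a coefficient $\Delta$.

*Case A: $\mu\ne\tilde\mu$.* Let $D$ be the least $q$ such that $c_q\neq\tilde c_q$, $P^q\ne0$ or $\tilde P^q\neq0$. Put

$$\Delta=(c_D-\tilde c_D)r_D(\theta_0)+N_D(\theta_0,\theta^\circ)-\tilde N_D(\theta_0,\tilde\theta^\circ). \tag{10}$$

*Case B: $\mu=\tilde\mu$.* Let $q_0$ be the least $q$ with $(c_q,P^q)\neq(\tilde c_q,\tilde P^q)$, and $k_0$ the least $k$ with $f_k\ne\tilde f_k$. Let $D=\min(q_0,p+k_0)$. Set $\kappa=f_{k_0}-\tilde f_{k_0}$ if $D=p+k_0$, and $\kappa=0$ otherwise. Put

$$\Delta=(c_D-\tilde c_D)r_D(\theta_0)+(N_D-\tilde N_D)(\theta_0,\theta^\circ)-\kappa\sum_{l=1}^mg(\theta_l)\frac{\partial N_p}{\partial\vartheta_l}(\theta_0,\theta^\circ), \tag{11}$$

where $g=r_{\mu+k_0}/r_{\mu-1}$ and the last term is omitted when $\kappa=0$.

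In both cases $D$ is independent of $n,a,\varphi$. It is finite, since otherwise the loops would be equivalent by Lemma 4 in Appendix A.

**Lemma 2.** $\tilde S^{(2)}_\infty-S^{(2)}_\infty=h^D(\Delta+o(1))$.

*Proof.* We first show that

$$h^{-D}(y-\tilde y)(\theta)\to\Delta\quad\text{as }(h,\theta)\to(0,\theta_0). \tag{12}$$

In Case A this follows from (6) and Lemma 1.

In Case B let $E=\|y-\tilde y\|_\infty$. By (9),

$$\sigma_\vartheta-\tilde\sigma_{\tilde\vartheta}=(f_{k_0}-\tilde f_{k_0})h^{k_0}r_{\mu+k_0}+O(h^{k_0+1}+E).$$

The difference quotient of $\sigma_\vartheta$ between $\vartheta_l$ and $\tilde\vartheta_l$ is $r_{\mu-1}(\theta_l)+O(h)$. Hence

$$\vartheta_l-\tilde\vartheta_l=-(f_{k_0}-\tilde f_{k_0})h^{k_0}g(\theta_l)+O(h^{k_0+1}+E). \tag{13}$$

Now write

$$y-\tilde y=\big[Y_h(\cdot,\tilde\vartheta)-\tilde Y_h(\cdot,\tilde\vartheta)\big]+\big[Y_h(\cdot,\vartheta)-Y_h(\cdot,\tilde\vartheta)\big].$$

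Relations (6), (7) and (13) give $E=O(h^{q_0}+h^{p+k_0}+h^pE)$. Since $p\ge1$, this implies $E=O(h^D)$. No reset occurs near $\theta_0$, so there the second bracket equals

$$h^p\sum_l\Big(\frac{\partial N_p}{\partial\vartheta_l}(\theta,\theta^\circ)+O(h)\Big)(\vartheta_l-\tilde\vartheta_l).$$

Substituting (13) proves (12).

Both errors tend uniformly to $r_0$, so their maximum points tend to $\theta_0$ modulo $2\pi$. The number $\max\tilde e-\max e$ lies between the values of $\tilde e-e=y-\tilde y$ at these two points. The claim follows from (12). ∎

It remains to show that $\Delta$ does not vanish identically, although it depends on only two real parameters and involves at least $m+1$ instants.

**Lemma 3.** For all but finitely many admissible $n$, $\Delta$ is a non-zero real-analytic function on $\mathcal U_n$.

*Proof.* Put $b=ae^{j\varphi}/2$ and $b'=\bar b$. Then

$$r_k=m^{-k}\cos(m\theta-k\pi/2)+b(jn)^{-k}e^{jn\theta}+b'(-jn)^{-k}e^{-jn\theta}.$$

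The points $\theta_0$, $\theta_l$ and $\tilde\theta_l$ are simple zeros of $r_{-1}$, $r_\mu$ and $r_{\tilde\mu}$. By the implicit function theorem they extend, and so does $\Delta$, to holomorphic functions of independent variables $(b,b')$ near the origin. This proves analyticity. Suppose that $\Delta$ vanishes on $\mathcal U_n$ for infinitely many admissible $n$, and consider any such $n$.

*Step 1: separation of the instants.* An open piece of the plane $b'=\bar b$ is a uniqueness set for holomorphic functions. Hence $\Delta$ also vanishes for $b'=0$, which we assume from now on.

Continue this identity in $b$ along paths in the domain $\Omega$ of Lemma 5 in Appendix B. The zeros remain simple, so the denominators in (11) do not vanish. By that lemma, (10) or (11) vanishes for every $b\in\Omega$, every zero $\theta_0$ of $r_{-1}$, and every $m$-tuple of zeros of $r_\mu$ that are distinct modulo $\pi$. In Case A the tuple $\tilde\theta^\circ$ can be chosen independently.

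Replace $\theta^\circ$ by $\theta^\circ+\pi\alpha$ with $\alpha\in\mathbb Z^m$. The $r_k$ are antiperiodic and $g$ is $\pi$-periodic, so the identity takes the form

$$\Psi_0+\sum_{i=1}^m(-1)^{\alpha_i}\Psi_i(\xi-\pi\alpha)=0.$$

Here $\Psi_0$ is independent of $\alpha$, and the polynomial $\Psi_i$ collects the terms coming from the $i$-th summand in (6). A polynomial that vanishes on a coset of $2\mathbb Z^m$ is zero. Thus $\Psi_0+\sum_i\pm\Psi_i\equiv0$ for all choices of signs, and so $\Psi_0=0$ and every $\Psi_i\equiv0$. In Case A we repeat this argument for $\tilde\theta^\circ$. In both cases it follows that $(c_D-\tilde c_D)r_D(\theta_0)=0$.

*Step 2: elimination of $b$.* Let $\psi(s)=\sum_k\psi^{(k)}s^{\mu-k}$ be a Laurent polynomial. At a zero $\theta$ of $r_\mu$, subtracting $\psi(jn)r_\mu(\theta)=0$ gives

$$\sum_k\psi^{(k)}r_k(\theta)=\tfrac12(jm)^{-\mu}e^{-jm\theta}\,\lambda[\psi](z),\qquad z=e^{2jm\theta},$$

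where

$$\lambda[\psi](z)=\big(\psi(jm)-\psi(jn)\big)z+(-1)^\mu\big(\psi(-jm)-\psi(jn)\big).$$

As $b$ varies in $\Omega$, $z$ takes infinitely many values.

Call $\psi$ *aligned* if it agrees with an affine function at the three points $\pm jm$ and $jn$. Equivalently, $\lambda[\psi]$ is a constant multiple, possibly zero, of $\lambda[s]$. The affine function is fixed by the points $\pm jm$. Therefore:

> (∗) If $\psi$ contains only negative powers of $s$ and is aligned for infinitely many $n$, then $\psi=0$.

The elimination formula with $-1$ in place of $\mu$ and $\psi=s^{-1-D}$ shows that $r_D(\theta_0)\not\equiv0$. Hence $c_D=\tilde c_D$.

In Case A, $\Psi_i\equiv0$ means that $\lambda[\psi]=0$ for $\psi=\sum_{k>\mu}P^D_{ik}(\xi)s^{\mu-k}$ and every $\xi$. By (∗), $P^D=0$, and likewise $\tilde P^D=0$. In Case B with $\kappa=0$, the same argument gives $P^D=\tilde P^D$. Both conclusions contradict the definition of $D$.

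*Step 3: Case B with $\kappa\ne0$.* Fix $i$ and $\xi\in\mathbb C^m$, and define

$$\psi_0=\sum_{k>\mu}(P^D_{ik}-\tilde P^D_{ik})(\xi)\,s^{\mu-k},\qquad\psi_l=\sum_{k>\mu}\Big(\delta_{il}P^p_{i,k+1}-\frac{\partial P^p_{ik}}{\partial\xi_l}\Big)(\xi)\,s^{\mu-k},$$

where $\delta_{il}$ is the Kronecker symbol. Since $r_\mu(\theta_i)=0$, the identity $\Psi_i\equiv0$ reads

$$\lambda[\psi_0](z_i)=\kappa\sum_{l=1}^m\frac{\lambda[s^{-k_0}](z_l)}{\lambda[s](z_l)}\,\lambda[\psi_l](z_i),\qquad z_l=e^{2jm\theta_l}. \tag{14}$$

The function $s^{-k_0}$ is not aligned. Indeed, its affine interpolant at $\pm jm$ is constant for even $k_0$ and a multiple of $s$ for odd $k_0$, and neither takes the value $(jn)^{-k_0}$ at $jn$. The quotient in (14) is therefore a non-constant Möbius function of $z_l$.

Let $l\neq i$. By Lemma 5 we can replace $\theta_l$ by a zero from an unused class modulo $\pi$, and this changes $z_l$. Subtracting the two instances of (14) gives $\lambda[\psi_l](z_i)=0$. Hence $\lambda[\psi_l]=0$, and (14) reduces to the polynomial identity

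$$\lambda[\psi_0]\,\lambda[s]=\kappa\,\lambda[s^{-k_0}]\,\lambda[\psi_i].$$

The polynomial $\lambda[s]$ has degree one and does not divide $\lambda[s^{-k_0}]$, so it divides $\lambda[\psi_i]$. Thus all of $\psi_1,\dots,\psi_m$ are aligned. By (∗) they vanish, that is,

$$\partial P^p_{ik}/\partial\xi_l=\delta_{il}P^p_{i,k+1}\qquad\text{for all }i,l\text{ and }k>\mu .$$

Take the largest $k$ for which some $P^p_{ik}$ is non-zero. For this $k$ all the $P^p_{ik}$ are constants. By (8) they satisfy $P^p_{1k}=\dots=P^p_{mk}=-P^p_{1k}$, so they are all zero, a contradiction. ∎

### C. Identifiability

**Theorem 2.** Let $\Sigma$ and $\tilde\Sigma$ satisfy Assumption 1, and let $m\ge\nu+\tilde\nu$ be odd.

1. If the loops are equivalent, their two-tone pseudo-sensitivities agree for all sufficiently large $\omega$.
2. Otherwise there is an integer $D\ge1$ such that, for all but finitely many admissible $n$ and almost all $(a,\varphi)\in\mathcal U_n$, the limit
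$$\lim_{\omega\to\infty}\omega^D\big(\tilde S^{(2)}_\infty-S^{(2)}_\infty\big)$$
exists and is finite and non-zero.

*Proof.* The inverse of a matrix is a polynomial in that matrix. Applying this to the direct sum of the two loops shows that equal Markov parameters give equal functions (5). If $\tilde C_1/C_1$ is constant, the fixed points in Lemma 1 agree. If the loops are input-output linear, (5) does not depend on $\vartheta$. This proves the first claim.

The second follows from Lemmas 2 and 3, since a non-zero analytic function on $\mathcal U_n$ vanishes only on a null set. ∎

In particular, $m=3$ suffices for all loops with one reset state that satisfy Assumption 1, whatever the orders of the plant and the filters.

Call $(A,R,B,C)$ *canonical* if the vectors $w(A,R)B$ span the state space and the rows $Cw(A,R)$ span its dual. Canonical quadruples with equal Markov parameters are related by a unique change of coordinates [10, Lemma 2.3]. This gives the following.

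**Corollary 1.** Among loops that satisfy Assumption 1, have at most $\nu$ reset states and have a canonical quadruple, the two-tone pseudo-sensitivity with $m=2\nu+1$ determines $(A,R,B,C)$ up to a change of coordinates.

The dependence of $m$ on $\nu$ is optimal up to a factor of about two.

**Proposition 1.** For every odd $m$ there are inequivalent loops that satisfy Assumption 1, have $\nu=\tilde\nu=m+3$, and have identical errors along all the solutions of Lemma 1.

*Proof.* Take $C_1=C_2=1$, $G=1/(s+1)$, $u_R=x_{m+2}$, and

$$\dot x_0=-x_0+e_R,\quad x_0^+=0,\qquad\dot x_i=-\alpha_ix_i,\quad x_i^+=x_{i-1}\quad(1\le i\le m+2).$$

Let all $\alpha_i$ equal one, except that $\alpha_1=2$ in $\Sigma$ and $\alpha_{m+1}=2$ in $\tilde\Sigma$. Assumption 1 holds, since $A_\rho$ is nilpotent and $A$ is triangular, after reordering, with negative diagonal.

A value moving along the chain occupies $x_1$ and $x_{m+1}$ during intervals that are $m$ resets apart. In Lemma 1 these intervals have equal length, so the outputs agree. However, $CAR^{m+1}ARB=-\alpha_1$ differs between the two loops. ∎

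### D. When One Tone Suffices

The elements in Theorem 1 and Proposition 1 have states that are hidden in the base linear loop. The next result gives conditions under which, without such states, the full single-tone waveform is enough.

**Proposition 2.** Let $\Sigma$ and $\tilde\Sigma$ satisfy Assumption 1 and have the same $C_1$. Suppose that both triples $(A,B,C)$ are minimal and that $A_r,\tilde A_r$ are Hurwitz. If the errors of Lemma 1 for $r=\cos\omega t$ agree for all large $\omega$, then the loops are equivalent.

*Proof.* The loops have the same reset instants $t_0+\pi\mathbb Z/\omega$. Between resets, $y$ differs from $\operatorname{Re}(T(j\omega)e^{j\omega t})$ by decaying modes, so $T=\tilde T$. By minimality we may identify the two triples. Observability then shows that the states agree, so $(R-\tilde R)x(t_0)=0$.

With $H(s)=(sI-A)^{-1}B$, antiperiodicity gives

$$x(t_0)=\operatorname{Re}\big(\Gamma H(j\omega)e^{j\omega t_0}\big),\qquad\Gamma=(I+e^{A\pi/\omega}R)^{-1}(I+e^{A\pi/\omega}).$$

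Write $e_R=C_ex+D_er$, and let $\ell$ be a row of $R-\tilde R$. The equations $\ell x(t_0)=e_R(t_0)=0$ imply

$$\operatorname{Im}\Big[\ell\,\Gamma H(j\omega)\,\overline{\big(C_e\Gamma H(j\omega)+D_e\big)}\Big]=0 .$$

By meromorphic continuation this also holds for small $\omega>0$, where $\Gamma-I$ is exponentially small. The rational function obtained by setting $\Gamma=I$ therefore vanishes identically. Since $C_eH+D_e=C_1S$, the function $\ell H/(C_1S)$ is real on the imaginary axis, and hence even.

It is also a linear combination of entries of $(sI-A_r)^{-1}B_r$ and $(sI-\tilde A_r)^{-1}\tilde B_r$, so it is stable and strictly proper. Such an even function is zero. Controllability gives $\ell=0$, and thus $R=\tilde R$. ∎

## V. An Illustrative Example

Consider the positioning stage of [1], with $G(s)=8695/(s^2+4.36s+7627)$.

The PID loop used there has $T(0)=1$. Theorem 1 gives reset controllers for this stage that match the PID loop in every steady-state sine test, yet have arbitrarily large errors for a fixed two-tone reference. Here $\nu=6$ and $\tilde\nu=0$, so the tests (4) with $m=7$ detect the difference.

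The loops $C_{g_1}$ and $C_{g_2}$ of [1], which are reported there to satisfy the $H_\beta$ condition, have one reset state with $A_\rho=0.3$. They differ only in whether two lead filters follow or precede the reset element. Take $m=3$. Then $\mu=\tilde\mu=0$ and $f_1=0\ne\tilde f_1$, so $k_0=1$.

Every path from $r$ to $y$ passes through the reset state and the two integrations of the plant. Hence the Markov parameters with fewer than two letters $A$ vanish, and in both loops

$$CR^iAR^lAR^kB=0.3^k\,K_\infty,\qquad K_\infty=\lim_{s\to\infty}s^3T(s)\neq0 .$$

Thus $q_0\ge4$ and $p\ge3$. The coefficient of $\tau_0^2$ in $Q_1B$ is $-0.35K_\infty/(1+0.3^3)\ne0$, so $p=3$ and $D=4$. For the tests in Theorem 2, the position of the lead filters therefore appears in the peak error at exactly the order $\omega^{-4}$.

## VI. Conclusion

The closed-loop HOSIDFs and pseudo-sensitivities of a quadratically stable reset loop need not determine it, and they do not bound its error for two tones. Under Assumption 1, the peak error for two tones determines the response from rest to every reference, using a dominant harmonic that depends only on a bound on the number of reset states. This is a uniqueness result for exact data. It provides neither a reconstruction algorithm nor a bound on the effect of noise, and both remain open.

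## Appendix A

**Lemma 4.** Let $m\ge\nu+\tilde\nu$. If $c_q=\tilde c_q$ and $P^q=\tilde P^q$ for all $q$, then the Markov parameters agree. In particular, comparing $\Sigma$ with its base linear loop, $p=\infty$ implies that $\Sigma$ is input-output linear.

*Proof.* A homogeneous polynomial that vanishes on $\tau_1+\dots+\tau_m=\pi$ is zero. Hence the meromorphic functions $Q_i(\tau)A^{k-1}B$ of the two loops agree. Letting $\tau_m\to+\infty$, so that $M_m\to0$, shows that the functions

$$Ce^{A\tau_0}M_1\cdots M_{i-1}(R-I)A^{k-1}B,\qquad1\le i\le m,$$

agree as well. Differentiate at $\tau=0$ and use induction on $i$, starting from $c_q=\tilde c_q$. It follows that all Markov parameters with at most $m$ letters $R$ agree.

Let $\hat A=\operatorname{diag}(A,\tilde A)$, $\hat R=\operatorname{diag}(R,\tilde R)$, $\hat B=\operatorname{col}(B,\tilde B)$ and $\hat C=[C\ \ {-\tilde C}]$. Let $\mathcal V_i$ be spanned by the vectors $w(\hat A,\hat R)\hat B$ with at most $i$ letters $\hat R$. We have shown that $\hat C\mathcal V_m=0$.

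Put $\mathcal X_{-1}=0$ and $\mathcal X_i=(\hat R-I)\mathcal V_i$. Then $\mathcal V_{i+1}$ is the smallest $\hat A$-invariant subspace containing $\hat B$ and $\mathcal X_i$. The $\mathcal X_i$ increase within a space of dimension $\nu+\tilde\nu$, so $\mathcal X_i=\mathcal X_{i-1}$ for some $i\le m$. From this index on the sequence $\mathcal V_i$ is constant. Hence $\hat C$ annihilates every $\mathcal V_i$. ∎

## Appendix B

Let $n$ be admissible and $L=(n+m)/2>m$. Denote by $\Theta_k(b)$ the set of complex zeros of

$$m^{-k}\cos(m\theta-k\pi/2)+b(jn)^{-k}e^{jn\theta}.$$

**Lemma 5.** For every finite set $\mathcal K\subset\mathbb Z$ there is a set $\Omega\subset\mathbb C\setminus\{0\}$ with finite complement such that the following hold for $b\in\Omega$ and $k\in\mathcal K$.

1. $\Theta_k(b)$ consists of $L$ classes modulo $\pi$ of simple zeros, and $e^{2jm\theta}$ takes different values on different classes.
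2. Any $m$-tuple of elements of $\Theta_k(b)$ from distinct classes can be carried to any other such tuple by continuation along a loop in $\Omega$. The loop can be chosen to fix $\Theta_{k'}(b)$ pointwise for all $k'\in\mathcal K\setminus\{k\}$.

*Proof.* With $X=e^{-2j\theta}$, the zeros are the solutions of

$$b=\beta_k(\theta):=-\tfrac12(n/m)^kX^{L-m}\big(1+(-1)^kX^m\big). \tag{15}$$

This polynomial in $X$ has $m$ non-zero critical points, all simple, given by $(-1)^kX^m=-(L-m)/L$. The corresponding critical values are $-\frac m{2L}(n/m)^kX^{L-m}$. They are distinct because $\gcd(L-m,m)=1$. They form a set $V_k$ on a circle whose radius is strictly increasing in $k$, so the sets $V_k$ are disjoint.

Let $\Omega$ be the complement of $\{0\}\cup\bigcup_{k\in\mathcal K}V_k$. For $b\in\Omega$, (15) has $L$ simple non-zero roots $X$. Two roots with the same $X^m$ have the same $X^{L-m}$, and hence coincide. This proves the first claim.

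Over $\Omega$ the map $\beta_k$ is a covering. Its total space is $\mathbb C$ with a discrete set removed, and is therefore connected. Thus $\pi_1(\Omega)$ acts transitively on $\Theta_k(b)$, and the action commutes with translation by $\pi$.

It suffices to prove the second claim for a base point $b$ near zero. The fundamental group is generated by a small circle $\gamma_0$ around zero and one simple loop around each non-zero critical value. Let $\mathcal W_k$ be the normal subgroup generated by the loops around the points of $V_k$. It acts trivially on $\Theta_{k'}(b)$ for $k'\ne k$.

On $\Theta_k(b)$, every loop acts as an element of $\mathcal W_k\langle\gamma_0\rangle$. The circle $\gamma_0$ fixes each zero that is holomorphic at $b=0$, and such zeros arise from the simple zeros of the cosine. Hence $\mathcal W_k$ is already transitive on $\Theta_k(b)$.

The action of $\mathcal W_k$ is generated by *reflections*. Each exchanges two incongruent zeros, together with their translates, and fixes all other classes pointwise. By transitivity the reflections connect all $L$ classes. Choosing a spanning tree gives representatives $\alpha_1,\dots,\alpha_L$ on which $\mathcal W_k$ realizes every permutation.

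Every reflection exchanges some $\alpha_i$ with some $\alpha_l+c\pi$, where $c\in\mathbb Z$. Let $c_*$ be the greatest common divisor of all these integers $c$. The set $\bigcup_i(\alpha_i+c_*\pi\mathbb Z)$ is invariant, so transitivity forces $c_*=1$.

Composing such a reflection with the transposition of $\alpha_i$ and $\alpha_l$ translates the two classes by $c\pi$ and $-c\pi$. Conjugating by permutations and using $c_*=1$, we obtain all translations of the classes by multiples of $\pi$ with sum zero. Since $L>m$, any $m$ classes can be translated freely, with an unused class balancing the sum. Together with the permutations, this proves the second claim. ∎
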